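\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Analysis of the Bayes-optimal Time\\ to Find the Source of a Cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascade spreads from an unknown vertex of the $d$-dimensional lattice and is seen only through noise. Sridhar and Poor showed that, with about $n$ candidate sources, the Bayes-optimal stopping time and a simple threshold rule are both of order $(\log n)^{1/(d+1)}$ with high probability, whichever candidate is the source. We give a short, self-contained proof of this theorem. The upper bound comes from one computation with the Hellinger affinity. That computation also bounds the Bayes risk, and a change of measure turns the risk bound into the lower bound. No covariance estimates or concentration of the posterior variance are needed. The proof asks only that the Kullback--Leibler divergence of the affected signal distribution from the unaffected one be positive and finite, and we show that this condition is necessary.
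\end{abstract}

\section{Introduction}

An infection, a computer virus or a rumor can reach much of a network from a single vertex. An observer who wants to locate that vertex from unreliable measurements must decide how long to watch, since each round of data sharpens the estimate but also lets the cascade grow. Sridhar and Poor \cite{SP} posed this as a Bayesian stopping problem and described the optimal rule. Their main theorem \cite[Theorem 3]{SP} determines its runtime on lattices up to constant factors.

In this paper we give a simpler proof of that theorem, stated below as Theorem \ref{thm:main}. Most of the original proof goes into showing that the posterior variance stays large at every early time. We avoid this step. The proof of the upper bound already exhibits a rule with cost $O(\log n)$, so the optimal rule has mean squared error $O(\log n)$. We then show directly that a rule this accurate is unlikely to stop early.

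\subsection{The cascade and its observations}

Let $G$ be a graph with vertex set $V$. Write $\cN_v(t)$ and $\partial\cN_v(t)$ for the ball and the sphere of radius $t$ about $v$ in the graph distance. At time $t=0,1,2,\dots$, a cascade with source $v_0$ occupies $\cN_{v_0}(t)$. Every vertex $w$ emits a signal $y_w(t)$. Given $v_0$, the signals are independent over vertices and times, and
$$
y_w(t)\sim\begin{cases} Q_1 & w\in\cN_{v_0}(t),\\ Q_0 & w\notin \cN_{v_0}(t).\end{cases}
$$
The laws $Q_0,Q_1$ are mutually absolutely continuous, so we may take $L:=dQ_1/dQ_0$ to have values in $(0,\infty)$. Their Kullback--Leibler divergence is
$$
D:=\int \log L\,dQ_1\in[0,\infty].
$$
The negative part of $\log L$ is always $Q_1$-integrable, being at most $1/L$.

\subsection{Formulation as a stopping problem}

Let $\cF_t$ be generated by the signals up to time $t$, and suppose that the vertices are labelled by Euclidean vectors. The observer chooses a finite stopping time $T$ and adapted estimates $\hat v(t)$ to minimize
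\begin{equation}
\label{eq:problem}
\E\left[\norm{v_0-\hat v(T)}_2^2+|\cN_{v_0}(T)|\right].
\end{equation}
For any $T$ the best estimate is the posterior mean. From now on we therefore set
$$
\hat v(t):=\E[v_0\mid\cF_t],\qquad \sigma^2(t):=\E\left[\norm{v_0-\hat v(t)}_2^2\mid\cF_t\right].
$$

\subsection{Related work}

Source estimation from one noiseless snapshot goes back to Shah and Zaman \cite{SZ}. Noisy time series of the kind above have been used to detect cascades \cite{ZVLT} and to locate their sources under constraints on the error probabilities \cite{SPseq}. After \cite{SP}, Sridhar and Poor \cite{SPjournal} treated lattices and regular trees with a different Bayesian cost, graph distance plus elapsed time. That result concerns the optimal expected cost, and its lower bound again rests on showing that the estimation error stays large at early times. Sridhar, Routtenberg and Poor \cite{SRP} obtained runtime upper bounds for random cascades on graphs of bounded degree.

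The closest work is \cite{SP} itself, which contains the only earlier proof of Theorem \ref{thm:main} that we know. Its lower bound uses lattice power sums, means and covariances of likelihood ratios, weighted sums of those covariances, and concentration of the posterior normalizing constant \cite[Lemmas 4--8]{SP}. These give an estimate of the posterior variance, which is combined with an auxiliary stopping time and a union bound over time. Its upper bound uses a large-deviations estimate from \cite{SPseq}. Our proof needs none of these steps. We keep from \cite{SP} the comparison of the two stopping rules, the likelihood ratios $X_u(t)$, and the division of candidates into near and far ones.

The tools we use are classical. Controlling a posterior through square roots of likelihood ratios is standard in Bayesian asymptotics \cite{IH}. Change of measure together with the law of large numbers is the usual route to lower bounds in sequential testing \cite{Tar}. It was applied to cascades in \cite[Theorem 1]{SPseq}, for procedures that output each distant vertex with probability $O(1/n)$ under every source. We also use Le Cam's two-point idea \cite{LeCam}, and expurgation and greedy packing from coding theory \cite{Gal}. Our contribution is to combine these, in Lemma \ref{lem:lower}, so that a bound on the \emph{average} risk gives a runtime lower bound under \emph{every} source.

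\section{The Bayes-optimal solution}
\label{sec:bayes}

In this section $G$ is any connected, infinite, locally finite, vertex-transitive graph, and the prior of $v_0$ has finite variance. Sizes of balls and spheres do not depend on the center, which we drop from the notation. The conditional expected cost of stopping at time $s$ is
$$
C(s):=\sigma^2(s)+|\cN(s)|,
$$
so \eqref{eq:problem} equals $\E[C(T)]$. With $\cT_s$ the set of finite stopping times $T\ge s$, the two rules of \cite{SP} are
\begin{align}
T_{opt}&:=\min\Big\{s\ge0: C(s)=\essinf_{T\in\cT_s}\E[C(T)\mid\cF_s]\Big\},\label{eq:Topt}\\
T_+&:=\min\big\{s\ge0:\sigma^2(s)\le|\partial\cN(s)|\big\}.\nonumber
\end{align}
Thus $T_{opt}$ stops once no way of continuing is cheaper. In \cite{SP} its condition is written as $\esssup_{T\in\cT_s}\E[f_s(T)\mid\cF_s]=0$, where $f_s(T):=\norm{\hat v(T)-\hat v(s)}_2^2-|\cN(T)|+|\cN(s)|$. The two forms agree, because the law of total variance gives $\E[f_s(T)\mid\cF_s]=C(s)-\E[C(T)\mid\cF_s]$.

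\begin{theorem}[{\cite[Theorem 1]{SP}}]
\label{thm:optimal}
The stopping time $T_{opt}$ minimizes \eqref{eq:problem}.
\end{theorem}

This is an instance of classical optimal stopping theory \cite{Snell,PH}. It explains the name of $T_{opt}$ but is not used in the rest of the paper. We include a direct argument only for completeness.

\begin{proof}
Set $C(\infty):=\infty$, which is the limit of $C(s)$ since $C(s)>s$. Let $\delta(T):=\E[C(T)]-\inf_{T'}\E[C(T')]$; the infimum is finite because $\E[C(0)]$ is. The identity $C(S\wedge T)+C(S\vee T)=C(S)+C(T)$ gives $\delta(S\wedge T)\le\delta(S)+\delta(T)$. Choose $T_j$ with $\delta(T_j)\le2^{-j}$. Fatou's lemma gives first $\delta(\inf_{i\ge j}T_i)\le2^{1-j}$, and then $\delta(S)=0$ for $S:=\liminf_j T_j$. So $S$ is optimal, and in particular finite.

For $T\in\cT_s$, the event $\{S=s,\ \E[C(T)\mid\cF_s]<C(s)\}$ is null, as otherwise switching to $T$ on it would improve on $S$. Hence $T_{opt}\le S$. Now apply \eqref{eq:Topt} with $T=S\vee s$ on $\{T_{opt}=s\}$ and sum over $s$, to get $\E[C(T_{opt})]\le\E[C(S)]$.
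\end{proof}

We will need just two properties of $T_{opt}$, both read off from its definition.

\begin{lemma}
\label{lem:rules}
(a) For every integer $r\ge0$,
$$
\E\left[\norm{v_0-\hat v(T_{opt})}_2^2\,\one_{\{T_{opt}\le r\}}\right]\le\E[\sigma^2(r)]+|\cN(r)|.
$$
(b) If $|\partial\cN(s)|$ is nondecreasing in $s$, then $T_{opt}\le T_+$ almost surely.
\end{lemma}

\begin{proof}
(a) On $\{T_{opt}=s\}$ with $s\le r$, we have $\sigma^2(s)\le C(s)\le\E[C(r)\mid\cF_s]$. Integrate over this event and sum over $s$.

(b) On $\{T_+=s\}$, we have $C(s)\le|\partial\cN(s)|+|\cN(s)|\le|\cN(s+1)|\le C(s')$ for all $s'>s$. So the condition in \eqref{eq:Topt} holds at time $s$.
\end{proof}

\section{Runtime analysis in lattices}
\label{sec:runtime}

Now let $G$ be the lattice $\mathbb{Z}^d$, $d\ge1$, whose graph distance is $\norm{u-v}_1$. Put $k:=n^{1/d}$, and let $v_0$ be uniform on $V_n:=\cN_0(k)$. Write $\p_v$ and $\E_v$ for probability and expectation given $v_0=v$. Let $h(t):=\sum_{s=0}^t|\cN(s)|$, interpolated linearly between integers, and let $H:=h^{-1}$.

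The ball $\cN_0(t)$ lies between the lattice cubes of radii $t/d$ and $t$. Hence $|\cN(t)|\asymp t^d$, $|V_n|\asymp n$, $h(t)\asymp t^{d+1}$ and $h(t+1)\sim h(t)$. Sphere sizes are nondecreasing, because moving the first coordinate one step away from zero (upward if it is zero) injects $\partial\cN_0(s)$ into $\partial\cN_0(s+1)$.

\begin{theorem}[{\cite[Theorem 3]{SP}}]
\label{thm:main}
Suppose that $0<D<\infty$. Then for some constants $0<\Delta_1\le\Delta_2$ determined by $Q_0$, $Q_1$ and $d$,
$$
\lim_{n\to\infty}\min_{v\in V_n}\p_v\big(H(\Delta_1\log n)\le T_{opt}\le T_+\le H(\Delta_2\log n)\big)=1.
$$
\end{theorem}

In particular, both rules run for order $(\log n)^{1/(d+1)}$ steps. The hypothesis on $D$ does not weaken the theorem. Although it is not listed in \cite{SP}, the proof there uses $Q_0\ne Q_1$ and the stronger condition $\int L^2\,dQ_1<\infty$ (see \cite[Lemma 6]{SP}). Moreover, the conclusion is false when $D=0$ or $D=\infty$, as we show in Appendix \ref{app:necessity}.

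The constants can be given explicitly. Define
$$
\rho:=\int L^{1/2}\,dQ_0=\int L^{-1/2}\,dQ_1,\qquad q:=\min_{i=0,1}Q_i(L\ge1).
$$
The Hellinger affinity $\rho$ lies in $(0,1)$ because $Q_0\neq Q_1$. Also $q>0$, because $\int L\,dQ_0=1$ and the two laws have the same null sets. We take
$$
\Delta_1:=\frac{1}{5d\max\{D,\log(1/q)\}},\qquad \Delta_2:=\frac{2}{\log(1/\rho)}.
$$
Jensen's inequality gives $\rho\ge e^{-D/2}$, so $\Delta_2\ge4/D>\Delta_1$. For the rest of this section and in Appendix \ref{app:lemmas}, $n$ is large and
$$
t:=\lfloor H(\Delta_1\log n)\rfloor,\qquad r:=\lfloor H(\Delta_2\log n)\rfloor.
$$

The first of our two estimates says that an accurate procedure rarely answers by time $t$.

\begin{lemma}
\label{lem:lower}
Let $A\in\cF_t$, let $W$ be an $\cF_t$-measurable random vector in $\mathbb{R}^d$, and put $R:=\E[\norm{v_0-W}_2^2\one_A]$. Then
$$
\max_{v\in V_n}\p_v(A)\le\frac{16R}{\sqrt k}+o(1),
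$$
where the $o(1)$ term does not depend on $A$ or $W$.
\end{lemma}

Here one should think of $A$ as the event of stopping early and of $W$ as the answer. The idea is to fix a few widely spaced candidates at which the risk is at most $2R$. At time $t$, with high probability, two of them explain the data nearly as well as the true source. The answer must be far from one of the two, so answering is charged to that candidate's risk.

The second estimate says that by time $r$ almost no uncertainty remains.

\begin{lemma}
\label{lem:upper}
As $n\to\infty$, $\max_{v\in V_n}\E_v[\sigma^2(r)]\to0$.
\end{lemma}

Both lemmas are proved from first principles in Appendix \ref{app:lemmas}. The theorem follows at once.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $|\partial\cN(r)|\ge1$, Markov's inequality and Lemma \ref{lem:upper} give
$$
\max_{v\in V_n}\p_v(T_+>r)\le\max_{v\in V_n}\p_v(\sigma^2(r)>1)\to0.
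$$
Next apply Lemma \ref{lem:lower} with $A=\{T_{opt}\le t\}$ and $W=\hat v(T_{opt}\wedge t)$. As $t\le r$, Lemmas \ref{lem:rules}(a) and \ref{lem:upper} give
$$
R\le\E[\sigma^2(r)]+|\cN(r)|\le o(1)+h(r)=O(\log n)=o(\sqrt k).
$$
Hence $\max_{v\in V_n}\p_v(T_{opt}\le t)\to0$. Together with Lemma \ref{lem:rules}(b), this shows that $t+1\le T_{opt}\le T_+\le r$ with $\p_v$-probability tending to one, uniformly in $v$. Finally, $t+1\ge H(\Delta_1\log n)$ and $r\le H(\Delta_2\log n)$.
\end{proof}

\section{Conclusion}

We have reproved the runtime theorem of Sridhar and Poor for both stopping rules, in every dimension, uniformly over the source, and for exactly those pairs $Q_0,Q_1$ for which it is true. The proof estimates the posterior variance only from above and at a single time. It does not recover the early-time lower bound on that variance in \cite[Lemma 1]{SP}, which the theorem turns out not to need. We have not optimized $\Delta_1$ and $\Delta_2$, and it would be interesting to know whether $h(T_{opt})/\log n$ converges in probability.

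\appendix

\section{Bounding the estimation error}
\label{app:lemmas}

Here we prove Lemmas \ref{lem:lower} and \ref{lem:upper}. If the source is $u$, the signals with law $Q_1$ up to time $s$ are indexed by the space-time cone
$$
K_u(s):=\{(w,j):0\le j\le s,\ w\in\cN_u(j)\}.
$$
This cone has $h(s)$ points, and it is disjoint from $K_v(s)$ when $\norm{u-v}_1>2s$. On $\cF_s$, the density of $\p_u$ with respect to the law under which all signals are independent samples from $Q_0$ is
$$
X_u(s):=\prod_{(w,j)\in K_u(s)}L(y_w(j)).
$$
Let $\pi_u(s):=\p(v_0=u\mid\cF_s)$. Since the prior is uniform, for $u,v\in V_n$ we have
\begin{equation}
\label{eq:ratio}
\frac{\pi_u(s)}{\pi_v(s)}=\frac{X_u(s)}{X_v(s)}=\frac{d\p_u}{d\p_v}\bigg|_{\cF_s}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
The numbers $R_u:=\E_u[\norm{u-W}_2^2\one_A]$, $u\in V_n$, have average $R$, so at least half of the vertices satisfy $R_u\le2R$. Among these, greedily choose a set $U$ of $m:=\lceil k^{1/4}\rceil$ vertices at pairwise Euclidean distance at least $\sqrt k$. This is possible because each choice excludes $O(k^{d/2})$ vertices, and $mk^{d/2}=o(|V_n|)$.

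Fix any $v\in V_n$, write $X_u$ for $X_u(t)$, and consider the event
$$
\cE:=\{X_v\le k^{1/4}\}\cap\{X_u\ge1\text{ for at least two }u\in U\}.
$$
On $\cE$, the point $W$ is at distance at least $\sqrt k/2$ from one of those two vertices. So the change of measure \eqref{eq:ratio} gives
$$
2mR\ \ge\ \sum_{u\in U}R_u\ =\ \E_v\Big[\one_A\sum_{u\in U}\frac{X_u}{X_v}\norm{u-W}_2^2\Big]\ \ge\ \frac{k^{3/4}}{4}\,\p_v(A\cap\cE).
$$
Since $m\le2k^{1/4}$, it follows that $\p_v(A)\le16R/\sqrt k+\p_v(\cE^c)$.

It remains to check that each condition in $\cE$ fails with probability $o(1)$, uniformly in $v$ and $U$. By the choice of $\Delta_1$,
$$
Dh(t)\le\tfrac15\log k\qquad\text{and}\qquad q^{h(t)}\ge k^{-1/5}.
$$
Under $\p_v$, $\log X_v$ is a sum of $h(t)\to\infty$ independent variables with a common law that has mean $D$ and does not depend on $v$. By the weak law of large numbers,
$$
\p_v(X_v>k^{1/4})\le\p_v\big(\log X_v>\tfrac54Dh(t)\big)\to0.
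$$
Next, $2t<\sqrt k$, so the cones $K_u(t)$, $u\in U$, are disjoint, and the events $\{X_u\ge1\}$ are independent under $\p_v$. Each factor of $X_u$ is at least $1$ with probability at least $q$, whichever law its signal has. So each of these events has probability at least $q^{h(t)}\ge k^{-1/5}$. The probability that some $m-1$ of them all fail is therefore at most $m(1-k^{-1/5})^{m-1}$, which tends to zero since $m\sim k^{1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Fix $v\in V_n$. The mean of a distribution minimizes its mean squared distance to a point, so
\begin{equation}
\label{eq:variance}
\sigma^2(r)\le\sum_{u\in V_n}\norm{u-v}_2^2\,\pi_u(r).
\end{equation}
Probabilities are at most $1$, so $\pi_u(r)\le\sqrt{\pi_u(r)/\pi_v(r)}$. By \eqref{eq:ratio} and independence,
$$
\E_v[\pi_u(r)]\le\E_v\sqrt{X_u(r)/X_v(r)}=\rho^{|K_u(r)\,\triangle\,K_v(r)|}.
$$
Indeed, the factors common to both cones cancel, and every other factor contributes $\int L^{1/2}\,dQ_0=\rho$ or $\int L^{-1/2}\,dQ_1=\rho$.

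For $u\ne v$ the exponent is at least $r$, since at each time the two balls are distinct translates of a finite set. For $\norm{u-v}_1>2r$ it equals $2h(r)$. Splitting \eqref{eq:variance} at distance $2r$ gives
\begin{equation}
\label{eq:nearfar}
\E_v[\sigma^2(r)]\le4r^2|\cN(2r)|\,\rho^{r}+4k^2|V_n|\,\rho^{2h(r)}.
\end{equation}
The right side does not depend on $v$. Its first term is $O(r^{d+2}\rho^r)$, which tends to zero. In the second, $k^2|V_n|=O(n^3)$, while $h(r)\sim\Delta_2\log n$ gives $\rho^{2h(r)}=n^{-4+o(1)}$.
\end{proof}

\section{Necessity of the divergence condition}
\label{app:necessity}

This appendix is not part of the proof of Theorem \ref{thm:main}. It shows that the lower bound there fails for every $\Delta_1>0$ unless $0<D<\infty$. Mutual absolute continuity does not guarantee this condition: $D=\infty$ when $Q_0$ is Gaussian and $Q_1$ is Cauchy.

\begin{proposition}
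In the setting of Section \ref{sec:runtime}, if $D=0$ then $T_{opt}=0$. If $D=\infty$, then for every $\Delta>0$,
$$
\lim_{n\to\infty}\min_{v\in V_n}\p_v\big(T_{opt}\le T_+\le H(\Delta\log n)\big)=1.
$$
\end{proposition}

\begin{proof}
If $D=0$ then $Q_0=Q_1$. So $\sigma^2(s)$ is constant, $C(s)$ is increasing, and $T_{opt}=0$.

Suppose that $D=\infty$, so that again $\rho<1$, and put $s:=\lfloor H(\Delta\log n)\rfloor$. By \eqref{eq:ratio} and the argument for \eqref{eq:variance},
$$
\sigma^2(s)\le\sum_{u\in V_n\cap\cN_v(2s)}\norm{u-v}_2^2\,\pi_u(s)+\frac{Y}{X_v(s)},\qquad Y:=4k^2\sum_{u\in V_n\setminus\cN_v(2s)}X_u(s).
$$
As in \eqref{eq:nearfar}, the first sum has $\p_v$-expectation $O(s^{d+2}\rho^s)\to0$. Every $X_u(s)$ appearing in $Y$ has $\p_v$-expectation $1$, so $\E_v[Y]=O(n^3)$. The law of large numbers for variables with mean $+\infty$ shows that $\log X_v(s)/h(s)\to\infty$ in $\p_v$-probability. Since $h(s)\sim\Delta\log n$, we have $X_v(s)\ge n^4$ with probability tending to one. All these bounds are uniform in $v$, so Markov's inequality gives
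$$
\max_{v\in V_n}\p_v(T_+>s)\le\max_{v\in V_n}\p_v(\sigma^2(s)>1)\to0.
$$
Lemma \ref{lem:rules}(b) completes the proof.
\end{proof}

\end{document}
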